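\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Causal Stochastic Neural Networks and the Mean-Square Distance from Fractional Brownian Motion to Multiple Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can fractional Brownian motion be generated from its driving noise by a linear method that remembers only $N$ numbers? We answer this question asymptotically, with the exact constant, allowing the method to depend on time in an arbitrary way. The admissible processes include all networks of $N$ causal stochastic neurons and all linear $N$-factor models. For the Riemann--Liouville process on $[0,1]$ with Hurst index $H\ne1/2$, the optimal mean-square error profile is
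\[
\frac{4\cos^2(\pi H)}{\pi H}\,\bigl(4\pi e\,t(1-t)\bigr)^{2H}\,S_N^{1-2H}e^{-2S_N},\qquad S_N=\pi\sqrt{2HN}.
\]
One sequence of networks achieves this bound at all times simultaneously, and no admissible sequence improves any of its averages with a continuous positive weight. It follows that time-homogeneous models are strictly suboptimal for the integrated error.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic neuron, Fractional Brownian motion, Multiple Markov process, Markovian approximation, Mean-square error.\\
\textbf{MSC Classification:} 41A25, 41A44, 47B35, 60G15, 60G22.

\section{Introduction}

Networks with one hidden layer approximate every continuous function on a compact set \cite{Cy}, and the quantitative theory asks how many neurons a given accuracy requires. The same question arises for random signals. Belli \textit{et al.}~\cite{Be} approximated processes by networks whose neurons are stochastic integrals. Saini and Singh~\cite{SS} gave this idea an operator form. They write the target as $\int\zeta(t,s)\,dW_s$, replace $\zeta$ by a finite combination of activations built from products of a function of $t$ and a function of $s$, and compute the mean-square error from the kernels by the isometry. We borrow this idea, but use none of their estimates.

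When each neuron may integrate only the past of the noise, a network with product activations takes the form
\begin{equation}\label{net}
Y_t=\sum_{j=1}^Nf_j(t)\int_0^tg_j(s)\,dW_s .
\end{equation}
The number of neurons now measures memory, since the $N$ integrals are all that has to be stored. Representations of this form go back to the $N$-ple Markov processes of L\'evy~\cite{Le} and Hida~\cite{Hi}. The standard example of a process with infinite memory is the Riemann--Liouville fractional Brownian motion
\begin{equation}\label{fbm}
X_t=\frac1{\Gamma(H+1/2)}\int_0^t(t-s)^{H-1/2}\,dW_s,\qquad 0<H<1,\quad H\ne\tfrac12 .
\end{equation}
Its approximation by processes of finite memory is a basic step in the numerical treatment of rough volatility.

Earlier work has concentrated on Ornstein--Uhlenbeck neurons, for which $f_j(t)g_j(s)=w_je^{-x_j(t-s)}$. This approach is due to Carmona and Coutin~\cite{CC} and was developed in \cite{AE,Ha,AK}. For $H<1/2$, Bayer and Breneis~\cite{BB} obtained, up to a power of $N$, the root-mean-square error
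\begin{equation}\label{bb}
\exp\Bigl(-1.06418\bigl(\tfrac1H+\tfrac1{3/2-H}\bigr)^{-1/2}\sqrt N\Bigr),
\end{equation}
and left open whether a better choice of nodes improves the rate \cite[Remark 2.6]{BB}. Later papers treat the $L^1$ kernel error \cite{BB2} and H\"older norms \cite{CKP}.

On the deterministic side, root-exponential rates were discovered by Newman~\cite{Ne}. Andersson~\cite{An} studied them for Markov functions, and Stahl~\cite{St} found the exact constant for rational approximation of $x^\alpha$. Recently the exponent $\pi\sqrt{2\beta N}$ was shown to be sharp for approximating $t^{-\beta}$ on $[1,\infty)$ by $N$ exponentials \cite{SG}. These results concern functions of one variable, so they do not apply to general networks \eqref{net}. Nor do they cover algorithms that reorganize their memory as time passes, such as \cite{SLL}. Time-dependent model reduction has a complete theory in the Hankel norm \cite{DV}, which is a different error criterion.

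The present work determines the optimal mean-square error in the class $\mathcal M_N$ of all linear models with memory $N$, time-dependent or not (Definition~\ref{class}). Put
\begin{equation}\label{EN}
S_N=\pi\sqrt{2HN},\qquad C_H=\frac{4\cos^2(\pi H)}{\pi H}(4\pi e)^{2H},\qquad \mathcal E_N=C_HS_N^{1-2H}e^{-2S_N}.
\end{equation}
With $\mathrm B$ denoting the beta function, we prove that, as $N\to\infty$,
\begin{align}
\inf_{Y\in\mathcal M_N}\int_0^1E|X_t-Y_t|^2dt&\sim \mathrm B(2H+1,2H+1)\,\mathcal E_N,\label{main1}\\
\inf_{Y\in\mathcal M_N}\ \sup_{0<t<1}E|X_t-Y_t|^2&\sim4^{-2H}\mathcal E_N.\label{main2}
\end{align}
We know of no earlier sharp lower bound for time-dependent models, and of no earlier determination of these constants.

The proof uses the logistic sigmoid as a clock, in which the fractional kernel becomes stationary. The upper bound then follows from the theorem of Adamyan, Arov and Krein. Its use for Markov functions is familiar from \cite{BPS}, and our zeros follow a constrained equilibrium distribution in the sense of Rakhmanov~\cite{Ra}. The main new step is the lower bound. We average over time the projections onto the information that a model has forgotten. As in the theory of de Branges and Rovnyak~\cite{dBR}, the resulting operator inequality produces a vector-valued analytic function. We show that this function can do asymptotically no better than a scalar Blaschke product of degree $N$.

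\section{Preliminaries}

Let $W$ be a standard Wiener process on $(\Omega,\mathcal F,\mathbb P)$. Set
\[
a=H+\tfrac12,\qquad c=\frac{|\cos\pi H|}{\pi},\qquad \sigma(\tau)=\frac1{1+e^{-\tau}} .
\]
If $Y_t=\int_0^t\zeta(t,s)\,dW_s$, the isometry gives
\begin{equation}\label{iso}
E|X_t-Y_t|^2=\int_0^t\Bigl|\frac{(t-s)^{a-1}}{\Gamma(a)}-\zeta(t,s)\Bigr|^2ds .
\end{equation}

On $L^2(0,\infty)$ we write $\ee_z(h)=e^{-zh}$ and denote by $T_h$ the right shift, so that $T_h^*\ee_z=e^{-zh}\ee_z$. The Laplace transform $f\mapsto\hat f$ is an isometry onto the Hardy space $\mathcal H^2$ of $\re z>0$, with $\|\hat f\|^2=\frac1{2\pi}\int|\hat f(iy)|^2dy$. We call
\[
\kappa=\sum_{n\ge1}c_n\ee_n
\]
\emph{admissible} if $c_n>0$ and $c_n\sim cn^{-a}$. The series converges absolutely in $L^2(0,\infty)$, since $\sum c_nn^{-1/2}<\infty$.

To a large parameter $L$ we attach
\[
M=(\log L)^2,\qquad y_0=\frac L{4\pi e},\qquad u_*=\log y_0+\frac LH,\qquad U(u)=H(u_*-u).
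\]
Then $U=L+O(M)$ on $[0,2M]$, and
\begin{equation}\label{par}
\int_{\log y_0}^{u_*}U\,du=\frac{L^2}{2H},\qquad \frac{4\pi c^2L}{H}e^{-2Hu_*}=C_HL^{1-2H}e^{-2L}.
\end{equation}
A quantity is \emph{negligible} if it is $O(L^{-r})$ for every $r$; an example is $L^Ce^{-M/C}$. Constants and $o(\cdot)$ terms depend only on $H$, on $\kappa$, and on the time weight introduced later.

We often use the following consequence of integration by parts. If the distribution functions of two finite measures differ by $O(1)$, their integrals of $f$ differ by $O(\sup|f|+\operatorname{Var}f)$.

\begin{lemma}\label{dens}
For $A\ge1$, $n\ge1$ and $x>0$, let
\[
\rho_A(x)=\frac2\pi\arcsin\min\{1,A/x\},\qquad q_n(x)=2\log\frac{x+n}{\max\{|x-n|,1\}} .
\]
\begin{itemize}
\item[(i)] $\int_0^x\rho_A=\frac{2A}\pi\log\frac{2ex}A+O(A^3/x^2)$ for $x\ge2A$.
\item[(ii)] $\int_0^\infty q_n\rho_A\le2\pi A$ for all $n$, and $\int_0^\infty q_n\rho_A\ge2\pi A-4$ for $n\ge A$.
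\item[(iii)] $q_n\ge0$ and $\sup q_n+\operatorname{Var}q_n=O(\log2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A primitive of $\arcsin(1/x)$ is $x\arcsin(1/x)+\operatorname{arcosh}x$.

(ii) The odd extension of $\rho_A$ is the real part of the boundary function of $\frac2\pi\arcsin(A/z)$, which belongs to the Hardy space of the upper half-plane. The imaginary part is $-\frac2\pi\operatorname{arcosh}(A/|x|)$ for $|x|<A$ and zero elsewhere. By the Hilbert transform relation between the two parts, the potential
\[
\lambda\longmapsto2\int_0^\infty\log\Bigl|\frac{x+\lambda}{x-\lambda}\Bigr|\rho_A(x)\,dx
\]
has derivative $4\operatorname{arcosh}(A/\lambda)$ on $(0,A)$ and zero on $(A,\infty)$. It vanishes at $0$, so it increases to $2\pi A$ and stays there. Since $\rho_A\le1$, the truncation in $q_n$ removes at most $4$.

(iii) The function $q_n$ increases from $0$ to $2\log(2n+1)$ and then decreases to $0$.
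\end{proof}

\begin{lemma}\label{half}
Let $R\ge1$, and let $\Pi_R$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions with spectrum in $(-\infty,R]$. Let $\theta$ be real, with $\theta'\ge2R$ and $\theta'$ Lipschitz with constant $1$. Then every real $r\in L^2(\mathbb R)$ satisfies
\[
\|\Pi_R(re^{i\theta})\|^2\le\bigl(\tfrac12+CR^{-2}\bigr)\|r\|^2 .
\]
\end{lemma}

\begin{proof}
Fix a Schwartz probability density $\beta$ with spectrum in $[-1,1]$. By Taylor's formula,
\[
\Theta(u)=\int R\beta(R(u-v))\,e^{-2i[\theta(v)+\theta'(v)(u-v)]}\,dv
\]
differs from $e^{-2i\theta(u)}$ by at most $CR^{-2}$. For each $v$ the integrand has spectrum in $(-\infty,-3R]$.

Let $f=\Pi_Rf$ and $\|f\|=1$. Then $f^2$ has spectrum in $(-\infty,2R]$, so $\int f^2\Theta=0$. Hence
\[
\|\re(fe^{-i\theta})\|^2=\tfrac12+\tfrac12\re\int f^2e^{-2i\theta}\le\tfrac12+CR^{-2}.
\]
Now apply the Cauchy--Schwarz inequality to $\re\langle re^{i\theta},f\rangle=\int r\re(fe^{-i\theta})$ and take the supremum over $f$.
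\end{proof}

We also recall the following result; see \cite{AAK} and \cite[Chapter 4]{Pe}.

\begin{theorem}[Adamyan--Arov--Krein]\label{aak}
Let $f$ be continuous on $i\mathbb R$ and vanish at infinity. Let $s_0\ge s_1\ge\dots$ be the singular values of the form
\[
(\psi_1,\psi_2)\longmapsto\frac1{2\pi}\int f(iy)\psi_1(-iy)\psi_2(-iy)\,dy
\]
on $\mathcal H^2\times\mathcal H^2$. Consider the sums of a bounded analytic function in $\re z<0$ and a rational function of degree at most $d$ with poles in $\re z<0$. The distance in $L^\infty(i\mathbb R)$ from $f$ to this set is $s_d$, and it is attained by a unique function.
\end{theorem}

\section{Causal stochastic neural networks}

We first define the neurons and the class of competing processes.

\begin{definition}
A \emph{causal stochastic neuron} is a process $f(t)\int_0^tg(s)\,dW_s$, $0<t<1$, where $f,g$ are real and measurable and $g\in L^2(0,t)$ for every $t<1$. A \emph{network of $N$ neurons} is a sum \eqref{net}.
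\end{definition}

\begin{definition}\label{class}
The class $\mathcal M_N$ consists of the processes $Y_t=\int_0^t\zeta(t,s)\,dW_s$, $0<t<1$, with $\zeta$ real and measurable and $\zeta(t,\cdot)\in L^2(0,t)$, such that
\[
\dim\operatorname{span}\bigl\{\zeta(t,\cdot)|_{(0,r)}:\ r\le t<1\bigr\}\le N\qquad\text{for every }r\in(0,1).
\]
\end{definition}

The condition says that the forecasts $E[Y_t\mid W_s,\,s\le r]$, $t\ge r$, span a space of dimension at most $N$. This is the multiple Markov property relative to the filtration of $W$. It holds for every network of $N$ neurons. More generally, it holds for every linear algorithm that retains at each time at most $N$ Wiener integrals of the past, with deterministic integrands. No regularity in time is assumed.

The next lemma describes the error in the logistic clock.

\begin{lemma}\label{clock}
Let $Z(h)=(1-e^{-h})^{a-1}/\Gamma(a)=\sum_{n\ge0}d_ne^{-nh}$.
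\begin{itemize}
\item[(i)] All $d_n$ are nonzero, those with $n\ge1$ have the same sign, and $|d_n|\sim cn^{-a}$.
\item[(ii)] For $t=\sigma(\tau)$ and $s=\sigma(\tau-h)$ put $Z_\tau(h)=(t(1-s))^{1-a}\zeta(t,s)$. Then
\[
\int_0^\infty e^{-2h}|Z-Z_\tau|^2dh\le\frac{E|X_t-Y_t|^2}{(t(1-t))^{2H}}\le\int_0^\infty e^{2h}|Z-Z_\tau|^2dh .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The binomial series gives $d_n=\frac{\sin\pi a}{\pi}\,\Gamma(n+1-a)/n!$.

(ii) We have $e^h=\frac ts\cdot\frac{1-s}{1-t}$, so $t-s=t(1-s)(1-e^{-h})$. Also $|ds|=s(1-s)\,dh$. By \eqref{iso}, the middle expression equals
\[
\int_0^\infty|Z-Z_\tau|^2\,\frac st\Bigl(\frac{1-s}{1-t}\Bigr)^{2H}dh .
\]
Both $t/s$ and $(1-s)/(1-t)$ lie in $[1,e^h]$.
\end{proof}

For the construction we need a Blaschke product that is small at the positive integers.

\begin{lemma}\label{bla}
For large $L$ there are a product $b(z)=\prod_j\frac{z-x_j}{z+x_j}$, with $x_j>0$ and degree at most $L^2/(2\pi^2H)+O(M^3)$, and a real polynomial $\nu$ with $\nu'=U/\pi^2$, having the following property. Uniformly in integers $n=e^u\ge1$,
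\[
b(n)^2e^{U(u)}\le
\begin{cases}
4\sin^2(\pi\nu(u))+o(1),&M\le u\le u_*-M,\\
o(1),&u\le M\ \text{ or }\ |u-u_*|\le M.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $A=L/(2\pi)$. Let $\mu$ have density $\rho_A$ on $(0,e^{M/2}]$ and $U(\log x)/(\pi^2x)$ on $(e^{M/2},e^{u_*}]$. By Lemma~\ref{dens}(i) and \eqref{par}, its mass is $L^2/(2\pi^2H)+O(M^2)$. Define $\nu$ by $\nu(u)=\mu(0,e^u]$ for $M/2\le u\le u_*$.

Take as zeros the points $x_j$ with $\mu(0,x_j]=j$, $j\ge1$. Add a zero of multiplicity $\lceil M^2\rceil$ at $e^l$ for every integer $l$ with $|l|\le M+1$ or $|l-u_*|\le M+1$. A zero at $e^{u+v}$ contributes
\[
q(v)=-2\log|\tanh(v/2)|\ge0
\]
to $-\log b(e^u)^2$. The function $q$ is even, decays exponentially, and has integral $\pi^2$.

In the two outer ranges the added zeros contribute at least $q(1)M^2$. This settles the range $|u-u_*|\le M$, where $U\le HM$. If $n\le A$, then $x_n=n$ and $b(n)=0$. Suppose that $A<n\le e^M$. In the variable $\log x$, the densities of $\mu$ and $\rho_A\,dx$ differ by $O(M)$ up to $2M$, and the rest contributes negligibly to the integrals of $q_n$. Lemma~\ref{dens} therefore shows that the first family of zeros contributes at least $L-O(M)=U(u)-O(M)$. This settles the range $u\le M$.

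Now let $M\le u\le u_*-M$. Put $R=U(u)/\pi^2\ge HM/\pi^2$ and $\vartheta=H/U(u)\le1/M$. For $|v|\le M/2$,
\[
\nu(u+v)-\nu(u)=Rx,\qquad x=v-\vartheta v^2/2,\qquad \tfrac12\le dx/dv\le\tfrac32 .
\]
Thus the zeros of the first family correspond to the lattice $x\in(\mathbb Z-\nu(u))/R$. We keep only those with $|x|\le M/4$.

On this interval $D(x)=q(v(x))-\log(1+x^{-2})$ is smooth, since the logarithmic singularities cancel. Moreover $\int|D''|=O(1)$, and $D,D'=O(M^{-2})$ at the endpoints. By the Euler--Maclaurin formula, the lattice sum of $D$ is $R\int D+o(1)$. For the subtracted term, the sine product gives
\[
\prod_{j\in\mathbb Z}\Bigl(1+\frac{R^2}{(j-\nu)^2}\Bigr)=\frac{\sinh^2\pi R+\sin^2\pi\nu}{\sin^2\pi\nu},
\qquad R\int_{\mathbb R}\log(1+x^{-2})\,dx=2\pi R .
\]
(If $\nu(u)$ is an integer, then $b(e^u)=0$ and there is nothing to prove.) On $|x|>M/4$ the lattice sum of $\log(1+x^{-2})$ and $R$ times its integral differ by $O(M^{-2})$, by monotonicity. Consequently
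\[
-\log b(e^u)^2\ge R\int_{|x|\le M/4}q(v(x))\,dx-\log\bigl(4\sin^2\pi\nu(u)\bigr)-o(1).
\]
Up to a negligible error, the first term is $R\int_{\mathbb R}q(v)(1-\vartheta v)\,dv=U(u)$.
\end{proof}

\begin{theorem}\label{upper}
There are networks $Y^N$ of $N$ causal stochastic neurons such that, uniformly in $0<t<1$,
\[
E|X_t-Y^N_t|^2\le(1+o(1))\,(t(1-t))^{2H}\,\mathcal E_N .
\]
\end{theorem}

\begin{proof}
Take $L=S_N-S_N^{-1/2}$. For large $N$ the product $b$ of Lemma~\ref{bla} has degree $d\le N-2$. Let $\kappa$ be the admissible kernel with $c_n=|d_{n+1}|$, and set
\[
\Lambda=e^{u_*+M},\qquad G(z)=(1+z)^{-1/2}(1+z/\Lambda)^{-H/2}.
\]
Then $\|G\|^2\sim L/(\pi H)$. Since $\hat\kappa(iy)=O(|y|^{-\min(a,1)})$, Theorem~\ref{aak} applies to $f(z)=\hat\kappa(z)/G(-z)$.

By Cauchy's formula, first for rapidly decaying $\psi_1,\psi_2$ and then by density, the associated form is $\sum_nc_n\psi_1(n)\psi_2(n)/G(n)$. Its singular values are the eigenvalues of the nonnegative form $\sum_nc_n|\psi(n)|^2/G(n)$. Restrict the latter to $b\mathcal H^2$, which has codimension $d$, and put $\omega_n=c_nb(n)^2/G(n)$. The min--max principle and Schur's test give
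\[
s_d\le\Bigl\|\Bigl(\frac{\sqrt{\omega_m\omega_n}}{m+n}\Bigr)_{m,n}\Bigr\|\le\sup_m\sum_n\omega_n\frac{\sqrt{m/n}}{m+n}.
\]

By Lemma~\ref{bla},
\[
\omega_n\le ce^{-Hu_*}\bigl[2-2\cos(2\pi\nu(\log n))+o(1)\bigr]\qquad(M\le\log n\le u_*-M).
\]
For all other $n$ we have $\omega_n=o(e^{-Hu_*})$ uniformly. This follows from the lemma if $n\le\Lambda$, and from $\omega_n\le C\Lambda^{-H}$ if $n>\Lambda$.

We have $\sum_n\sqrt{m/n}/(m+n)\le\pi$. The sum containing the cosine differs negligibly from
\[
\int_M^{u_*-M}\frac{\cos(2\pi\nu(u))}{2\cosh((u-\log m)/2)}\,du .
\]
This is $O(1/M)$ uniformly in $m$, by integration by parts, because $\nu'$ is monotone and at least $HM/\pi^2$. Hence $s_d\le(2\pi c+o(1))e^{-Hu_*}$.

Let $f_d$ be the best approximant in Theorem~\ref{aak}. By uniqueness, $f_d(\bar z)=\overline{f_d(z)}$. The orthogonal projection of $f_d(z)G(-z)$ onto $\mathcal H^2$ is the sum of its principal parts in $\re z<0$. It is therefore the Laplace transform of a real, decaying exponential polynomial $\kappa_d$ of order at most $d$. By \eqref{par} and $L=S_N-o(1)$,
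\[
\|\kappa-\kappa_d\|^2\le s_d^2\|G\|^2\le(1+o(1))\mathcal E_N .
\]

Finally put $Z^N(h)=d_0+d_1e^{-h}+\operatorname{sgn}(d_1)e^{-h}\kappa_d(h)$ and
\[
\zeta(t,s)=(t(1-s))^{a-1}Z^N\bigl(\sigma^{-1}(t)-\sigma^{-1}(s)\bigr).
\]
Since $Z^N$ is a real exponential polynomial of order at most $N$, this kernel is a sum of $N$ products $f_j(t)g_j(s)$. Each $g_j$ is continuous on $(0,1)$ and bounded near $0$. Lemma~\ref{clock}(ii) completes the proof.
\end{proof}

We turn to the lower bound. The next lemma replaces an arbitrary time-dependent model by a single operator.

\begin{lemma}\label{relax}
Let $\varpi$ be smooth and positive on $[0,1]$, and let $\kappa$ be the admissible kernel with $c_n=|d_{n-1}|$. There is $\gamma>0$, depending only on $H$ and $\varpi$, such that for every $Y\in\mathcal M_{N-1}$ some real operator $Q$ on $L^2(0,\infty)$ satisfies
\begin{equation}\label{Q}
0\le Q\le I,\qquad\tr(I-Q)\le N,\qquad T_hQT_h^*\le e^{2\gamma h}Q\quad(h\ge0),
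\end{equation}
and
\[
\int_0^1\varpi(t)E|X_t-Y_t|^2dt\ge\langle Q\kappa,\kappa\rangle\int_0^1\varpi(t)(t(1-t))^{2H}dt .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{clock}, $z_\tau=\ee_1Z_\tau$ belongs to $L^2(0,\infty)$. Let $V_\tau$ be the span of $\ee_1$ and all $T_h^*z_{\tau+h}$, $h\ge0$. Up to a scalar and a multiplier independent of $h$, the function $T_h^*z_{\tau+h}$ is $\zeta(\sigma(\tau+h),\sigma(\tau-\cdot))$. Thus $\dim V_\tau\le N$.

Let $Q_\tau$ be the orthogonal projection onto $V_\tau^\perp$. Since $T_h^*V_{\tau+h}\subset V_\tau$, we have $T_hV_\tau^\perp\subset V_{\tau+h}^\perp$, that is,
\[
T_hQ_\tau T_h^*\le Q_{\tau+h}.
\]
After identifying $L^2(0,\infty)$ with $L^2(-\infty,\tau)$ through $h\mapsto\tau-h$, the projections increase with $\tau$. In particular, they are weakly measurable.

Let $m$ be the probability density on $\mathbb R$ proportional to $\varpi(\sigma(\tau))\sigma'(\tau)^{2H+1}$. Then $\log m$ has some Lipschitz constant $2\gamma$, and $Q=\int m(\tau)Q_\tau\,d\tau$ satisfies \eqref{Q}.

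The kernel $\kappa$ differs from $\pm\ee_1Z$ by a multiple of $\ee_1$, so $\|Q_\tau\kappa\|\le\|\ee_1(Z-Z_\tau)\|$. It remains to integrate Lemma~\ref{clock}(ii), using $dt=\sigma'(\tau)\,d\tau$ and $\sigma'(\tau)=t(1-t)$.
\end{proof}

\begin{theorem}\label{lower}
For every continuous positive function $\varpi$ on $[0,1]$,
\[
\inf_{Y\in\mathcal M_N}\int_0^1\varpi(t)E|X_t-Y_t|^2dt\sim\mathcal E_N\int_0^1\varpi(t)(t(1-t))^{2H}dt .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{upper} gives the upper bound. For the lower bound we may assume that $\varpi$ is smooth, by uniform approximation from below. Since $\mathcal E_{N+1}\sim\mathcal E_N$, it suffices by Lemma~\ref{relax} to prove
\[
\varepsilon^2:=\langle Q\kappa,\kappa\rangle\ge(1-o(1))\mathcal E_N
\]
uniformly over real operators satisfying \eqref{Q}. Put $L=S_N$. We may assume that $\varepsilon^2\le\mathcal E_N$, so that $\varepsilon\le Le^{-L}$ for large $N$.

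\medskip\noindent\textbf{Step 1: an analytic function.}
Write $P=I-Q=\sum_jp_j\otimes p_j$ with real $p_j$, and let $p(z)=\sum_j|\hat p_j(z)|^2=\langle P\ee_z,\ee_z\rangle$. The boundary function $p(iy)$ is even, its Poisson integral majorizes $p$, and
\begin{equation}\label{trace}
\frac1\pi\int_0^\infty p(iy)\,dy=\tr P\le N .
\end{equation}

By \eqref{Q}, the kernel $(e^{2\gamma h}-e^{-(z+\bar w)h})\langle Q\ee_z,\ee_w\rangle$ is positive semidefinite. Dividing by $h$ and letting $h\to0$, we obtain a representation
\[
(z+\bar w+2\gamma)\langle Q\ee_z,\ee_w\rangle=\langle k(z),k(w)\rangle_{\ell^2},
\]
with $k$ analytic in $\re z>0$. Its coordinates form an orthonormal basis of the reproducing kernel space. Since $Q$ is real, they can be chosen real on $(0,\infty)$. For $x=\re z$,
\begin{equation}\label{k}
\|k(z)\|^2=\Bigl(1+\frac\gamma x\Bigr)\bigl(1-2xp(z)\bigr),\qquad
\varepsilon=\Bigl\|\sum_nc_nk(n)\ee_{n+\gamma}\Bigr\|_{L^2(0,\infty;\ell^2)} .
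\end{equation}

\medskip\noindent\textbf{Step 2: a duality estimate.}
Let $x_0\ge1$, $n_0\ge2x_0$ and
\[
B(z)=\prod_{1\le j\le n_0}\frac{z-j}{z+j+2\gamma}.
\]
Then $B(n)\ge0$ for all integers $n\ge1$, and $B(n)\ge\exp(-Cn_0^2/n)$ for $n\ge2n_0$. We claim that if $G(x_0+\cdot)\in\mathcal H^2$ and $G\ge0$ on $(x_0,\infty)$, then
\begin{equation}\label{dual}
\sum_{n>n_0}c_nB(n)\|k(n)\|^2G(n)\le\sqrt{1+\gamma/x_0}\,\|G(x_0+\cdot)\|\Bigl(\varepsilon e^{4(x_0+\gamma)L/n_0}+Ce^{-2L}\Bigr).
\end{equation}

The adjoint of multiplication by the inner function $B(\cdot-\gamma)$ is a contraction taking $\ee_{n+\gamma}$ to $B(n)\ee_{n+\gamma}$. Hence $\Psi=\sum_{n>n_0}c_nB(n)k(n)\ee_n$ satisfies $\|e^{-\gamma h}\Psi\|\le\varepsilon$. On $h\le4L/n_0$, the norm of $e^{x_0h}\Psi$ is therefore at most $\varepsilon e^{4(x_0+\gamma)L/n_0}$. On $h>4L/n_0$, termwise estimation with $n-x_0\ge n/2$ bounds it by $Ce^{-2L}$. Pairing $e^{x_0h}\Psi$ with the function whose Laplace transform is $k(z+x_0)G(z+x_0)$ proves \eqref{dual}.

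\medskip\noindent\textbf{Step 3: the memory spent at low frequencies.}
Apply \eqref{dual} with $x_0=1$, $n_0=\sqrt L$ and $G(z)=1/(z+1)$. For some $C_1\ge1$ it gives
\begin{equation}\label{small}
\langle Q\ee_n,\ee_n\rangle\le e^{-L+C_1\sqrt L},\qquad2\sqrt L\le n\le e^{2M}+1 .
\end{equation}
Let $L'=L-2C_1\sqrt L$ and $A'=L'/(2\pi)$. Define $x_j$ by $\int_0^{x_j}\rho_{A'}=j$, and put
\[
\mathcal N=\{\lceil x_j\rceil:\ 2\sqrt L\le x_j\le e^{2M}\}.
\]
These $O(LM)$ integers are distinct, because $\rho_{A'}\le1$. For $n\in\mathcal N$ let $b_n$ be the Blaschke product with zeros $\mathcal N\setminus\{n\}$. Lemma~\ref{dens} yields $-\log b_n(n)^2\le L'+CM$.

Let $f=\sum_{n\in\mathcal N}\alpha_n\ee_n$ have norm one. Pairing $\hat f$ with $b_n(z)/(z+n)$ gives $|\alpha_n|\le\sqrt{2n}/|b_n(n)|$. With \eqref{small}, it follows that
\[
\|Qf\|\le\|Q^{1/2}f\|\le e^{CM-C_1\sqrt L/2}.
\]
Thus, if $\Pi$ projects onto the span of these $\ee_n$, the trace norm of $Q\Pi$ is negligible. Since
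\[
P=\Pi+\Pi^\perp P\Pi^\perp-\Pi Q-\Pi^\perp Q\Pi,
\]
we obtain
\begin{equation}\label{compare}
\tr(DP)\ge\tr(D\Pi)-o(1)\qquad\text{whenever }0\le D\le I .
\end{equation}

Introduce the window
\[
\eta(w)=\exp\bigl(-e^{(M-w)/2}-e^{(w-u_*+M)/2}\bigr),\qquad\chi(u)=|\eta(u+i\pi/2)|^2,\qquad\ell=\int_{\mathbb R}\chi .
\]
The function $\chi$ is unimodal, uniformly Lipschitz, and takes values in $(0,1)$. It approaches $1$ exponentially inside $[M,u_*-M]$ and decays doubly exponentially outside. In particular, $\ell\sim L/H$.

Use \eqref{compare} with $D$ the compression to $\mathcal H^2$ of multiplication by $1-\chi(\log|y|)$. The range of $\Pi$ has the Takenaka--Malmquist orthonormal basis, whose Laplace transforms have squared moduli $2n/(n^2+y^2)$, $n\in\mathcal N$, on $i\mathbb R$. Hence
\[
\tr(D\Pi)=\sum_{n\in\mathcal N}\bigl(1-\tilde\chi(\log n)\bigr),\qquad\tilde\chi=\chi*\frac1{\pi\cosh}.
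\]
The function $\tilde\chi$ has variation at most $2$ and is $O(e^{u-M})$. Moreover $\int_{-\infty}^{2M}(\tilde\chi-\chi)$ is negligible, because the convolution kernel is an even probability density and $1-\chi$ is negligible on $[3M/2,5M/2]$. Lemma~\ref{dens}(i) now gives
\begin{align*}
\tr(D\Pi)&=\frac{L'}{\pi^2}\Bigl(2M-\log\frac{A'}{2e}-\int_{-\infty}^{2M}\chi\Bigr)+O(\sqrt L)\\
&=\frac1{\pi^2}\int_{\log y_0}^{2M}(1-\chi)U\,du+O(M\sqrt L).
\end{align*}

By \eqref{par}, $\pi^2N=\int_{\log y_0}^{u_*}U$. Also $\int_{2M}^{u_*}(1-\chi)U=O(M^2)$. Subtracting \eqref{compare} from \eqref{trace}, we conclude that
\begin{equation}\label{budget}
\pi\int_0^\infty\chi(\log y)\,p(iy)\,dy\le\int_{\mathbb R}\chi U\,du+o(L).
\end{equation}

\medskip\noindent\textbf{Step 4: passage to a strip.}
From now on $x_0=\lceil L^{10}\rceil$. For $0\le\operatorname{Im}w\le\pi/2$ define
\[
F(w)=\frac{k(x_0+e^w)}{\sqrt{1+\gamma/x_0}},\qquad\Phi(w)=F(w)\eta(w)e^{U(w)/2+i\theta(w)},
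\]
where $\theta$ is a real quadratic polynomial with $\theta'=U/\pi$. By \eqref{k}, $\|F\|\le1$. Since $\operatorname{Im}\theta(u+iv)=vU(u)/\pi$,
\[
\mathcal I(v):=\int_{\mathbb R}\|\Phi(u+iv)\|^2du=\int_{\mathbb R}\|F(u+iv)\|^2|\eta(u+iv)|^2e^{(1-2v/\pi)U(u)}du .
\]

Apply \eqref{dual} with $n_0=L^{12}$ and $G(z)=z^{-1/2}\eta(\log(z-x_0))^2$. Here $\|G(x_0+\cdot)\|^2\le\ell/\pi$, and $c_nB(n)=(c+o(1))n^{-a}$ for $n\ge e^{M/2}$.

The function $J(z)=z^{-a}G(z)\sum_jk_j(z)^2$ is analytic in $\re z>x_0$, continuous up to the boundary, and rapidly decaying. It satisfies
\[
|J(x_0+iy)|\le C\exp\bigl(-\sqrt{e^M/|y|}\bigr).
\]
By the Abel--Plana formula, $\sum_{n\ge x_0}J(n)$ and $\int_{x_0}^\infty J$ differ by at most
\[
C\int_0^\infty\frac{\exp(-\sqrt{e^M/y})}{e^{2\pi y}-1}\,dy=O(e^{-2L}).
\]
By the decay of $\eta$, the terms $n<e^{M/2}$ of the sum contribute $O(e^{-2L})$. The same holds for the range $u<M/2$ of the integral, where $z=x_0+e^u$, and for the same range of $\mathcal I(0)$. We obtain
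\begin{equation}\label{I0}
ce^{-Hu_*}\mathcal I(0)\le(1+o(1))\,(\varepsilon+Ce^{-2L})\sqrt{\frac L{\pi H}} .
\end{equation}
In particular, $\mathcal I(0)=O(L)$.

\medskip\noindent\textbf{Step 5: the upper edge of the strip.}
Clearly $\mathcal I(\pi/2)\le\ell$. Put $\delta=L^{-4}$ and $v_1=\pi/2-\delta$. We claim that
\begin{equation}\label{top}
\mathcal I(v_1)\ge\ell\,(1-o(\delta)).
\end{equation}

For $r=e^u\ge e^{M/2}$ let $z_r=x_0+re^{iv_1}$ and $x=\re z_r=\delta r(1+O(\delta^2))$. By \eqref{k},
\[
1-\|F(u+iv_1)\|^2\le\gamma/x_0+2xp(z_r).
\]
Uniformly in real $y\neq0$,
\[
\frac1\pi\int_{e^{M/2}}^\infty\frac{x\,\chi(\log r)}{x^2+(r\cos\delta-y)^2}\,dr\le\chi(\log|y|)\mathbf 1_{\{y>0\}}+O(\sqrt\delta).
\]
Indeed, where $y>0$ and $|\log(r/y)|\le\sqrt\delta$, the Poisson kernel has mass at most $1+O(\sqrt\delta)$ and $\chi$ varies by $O(\sqrt\delta)$. Elsewhere the kernel is at most $C\delta r/(r-y)^2$, and the contribution is $O(\sqrt\delta+\delta\ell)$. Poisson majorization, \eqref{trace} and $N\sqrt\delta=O(1)$ give
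\[
\int_{e^{M/2}}^\infty\chi(\log r)p(z_r)\,dr\le\int_0^\infty\chi(\log y)p(iy)\,dy+O(1).
\]

The function $\chi_1(u)=|\eta(u+iv_1)|^2$ satisfies $\chi_1\le\chi$, $\int(\chi-\chi_1)=O(\delta)$ and $\int(\chi-\chi_1)|U|=O(\delta L)$. Since the exponential lies above its tangent at zero,
\begin{align*}
\mathcal I(v_1)&\ge\int\chi_1\Bigl(1+\frac{2\delta U}\pi\Bigr)du-\int\chi_1\Bigl(1+\frac{2\delta U}\pi\Bigr)\bigl(1-\|F(u+iv_1)\|^2\bigr)du\\
&\ge\ell+\frac{2\delta}\pi\Bigl(\int\chi U\,du-\pi\int_0^\infty\chi(\log y)p(iy)\,dy\Bigr)-O(\delta).
\end{align*}
Here the range $u<M/2$ is negligible. On the rest we used $1+2\delta U/\pi\le1+\delta L$, together with $\delta LN=o(1)$ and $\ell/x_0=o(\delta)$. Now \eqref{budget} proves \eqref{top}.

\medskip\noindent\textbf{Step 6: return to the real line.}
The function $\Phi$ is analytic in the strip and decays rapidly at both ends. By Plancherel's theorem, $\mathcal I(v)=\int e^{-2v\xi}\,d\Sigma(\xi)$, where $\Sigma$ is the spectral energy measure of $\Phi|_{\mathbb R}$. Let
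\[
R=\frac{HM}{4\pi},\qquad\mathcal I_R(v)=\int_{\xi\le R}e^{-2v\xi}\,d\Sigma(\xi).
\]
The difference $\mathcal I(v_1)-\mathcal I_R(v_1)\le e^{-2v_1R}\mathcal I(0)$ is negligible. H\"older's inequality and \eqref{top} therefore give
\[
\ell(1-o(\delta))\le\mathcal I_R(v_1)\le\mathcal I_R(0)^{2\delta/\pi}\,\ell^{\,1-2\delta/\pi},
\]
so that $\mathcal I_R(0)\ge(1-o(1))\ell$.

On the real line, each coordinate of $\Phi$ is a real function times $e^{i\theta}$. Replace $\theta$ to the right of $u_*-M/2$ by its tangent at that point. By the decay of $\eta$, this changes $\Phi|_{\mathbb R}$ negligibly in $L^2$. The new phase has derivative at least $2R$, with Lipschitz constant at most $H/\pi$. Lemma~\ref{half}, applied to each coordinate, gives $\mathcal I_R(0)\le(\frac12+o(1))\mathcal I(0)+o(1)$. Hence
\[
\mathcal I(0)\ge(2-o(1))\frac LH .
\]
Inserting this in \eqref{I0} and using \eqref{par}, we find
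\[
\varepsilon^2\ge(1-o(1))\frac{4\pi c^2L}He^{-2Hu_*}=(1-o(1))\mathcal E_N .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
The relations \eqref{main1} and \eqref{main2} hold. Moreover, if $Y^N\in\mathcal M_N$ has a kernel depending only on $t-s$, then
\[
\liminf_{N\to\infty}\frac1{\mathcal E_N}\int_0^1E|X_t-Y_t^N|^2dt\ge\frac{\mathrm B(2H+1,2H+1)+4^{-2H}}2>\mathrm B(2H+1,2H+1).
\]
\end{corollary}

\begin{proof}
Take $\varpi=1$ in Theorem~\ref{lower} to get \eqref{main1}. For \eqref{main2}, the upper bound is Theorem~\ref{upper}. The lower bound follows by letting a probability density $\varpi$ concentrate at $1/2$ after taking the limit in $N$.

For a convolution kernel, the error \eqref{iso} is nondecreasing in $t$. Its integral is therefore at least its average against any probability density $\varpi$ with $\int_0^t\varpi\ge t$ for all $t$. Apply Theorem~\ref{lower} to continuous positive densities of this kind converging weakly to $\mathbf 1_{[0,1/2]}\,dt+\frac12\delta_{1/2}$. The last inequality holds because $t(1-t)<1/4$ for $t\ne1/2$.
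\end{proof}

A nonlinear output layer does not improve a network. Since all the variables are centred and jointly Gaussian, the best mean-square estimate of $X_t$ from the integrals in \eqref{net} is linear in them. By self-similarity, the theorems also hold on $[0,T]$, with $t(1-t)$ replaced by $t(T-t)/T$.

\section{Numerical illustration}

Table~\ref{tab} evaluates the constants in the formulas above; it does not report simulations. It compares the coefficient of $-\sqrt N$ in the logarithm of the bound \eqref{bb} with the optimal coefficient. The square of their ratio is the factor by which the number of neurons required by \eqref{bb} exceeds the minimum, as the tolerance tends to zero. The last column is the coefficient of $S_N^{1-2H}e^{-2S_N}$ in \eqref{main2}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$H$&Coefficient in \eqref{bb}&$\pi\sqrt{2H}$&Squared ratio&$4^{-2H}C_H$\\
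\hline
0.10&0.325&1.405&18.7&17.7\\
0.25&0.486&2.221&20.9&7.44\\
0.40&0.576&2.810&23.8&1.69\\
\hline
\end{tabular}
\caption{Asymptotic constants for three Hurst indices.}\label{tab}
\end{table}

\section{Conclusion}

We have found the asymptotic mean-square distance from the Riemann--Liouville fractional Brownian motion to the linear processes with memory $N$ driven by the same noise, including its constant and its dependence on time. Root-mean-square accuracy $\epsilon$ requires $(1+o(1))\log^2(1/\epsilon)/(2\pi^2H)$ stored numbers, however the memory is reorganized. Causal stochastic neurons that are exponential polynomials in the logistic clock, up to a fixed weight, attain the optimum. For the integrated error, time-homogeneous models cannot attain it. The results are asymptotic for fixed $H$, and they do not cover nonlinear updates of the memory.

\end{document}
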